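# Deterministic algorithms match randomized ones for $k$-submodular maximization with linear-size budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a nonnegative $k$-submodular function, monotone or not, for any fixed $k\ge1$ and a fixed number of knapsack constraints. We assume that each budget is at least a constant fraction of the total cost and that single costs are small. This includes the unconstrained problem and size constraints with linear bounds. We give one deterministic polynomial-time algorithm that is optimal for each such constraint system. Its ratio is within $\varepsilon$ of the best ratio that a randomized algorithm with subexponentially many value queries can guarantee on large refinements of the same system. The algorithm does not need to know that ratio. In particular, unconstrained non-monotone $k$-submodular maximization can be derandomized with a loss of $\varepsilon$ for every fixed $k$.

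## 1. Introduction

Let $E$ be a set of $n$ elements and let $[k]=\{1,\dots,k\}$. We write $(k+1)^E$ for the set of *labelings* $\mathbf x:E\to\{0,1,\dots,k\}$, where label $0$ means "not selected". The support of $\mathbf x$ is $P(\mathbf x)$, and $\varnothing$ is the empty labeling.

The labeling $\mathbf x\sqcap\mathbf y$ keeps the labels on which $\mathbf x$ and $\mathbf y$ agree. The labeling $\mathbf x\sqcup\mathbf y$ keeps every label of either one, but erases the elements that receive two different nonzero labels. A function $f:(k+1)^E\to\mathbb R_+$ is *$k$-submodular* if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcup\mathbf y)+f(\mathbf x\sqcap\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y .$$
We write $\mathbf x\preceq\mathbf y$ if $\mathbf y$ extends $\mathbf x$. The function is *monotone* if it is nondecreasing in this order.

Such functions describe, for instance, the placement of sensors of $k$ kinds [15], where limits on money or on the stock of each kind become knapsack constraints. Xiao, Liu, Zhou and Li [22] introduced the non-monotone knapsack problem and gave a deterministic algorithm for it. All the best ratios now known for that problem use randomization. This raises two questions: is randomization needed, and which algorithm is optimal?

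**Our contributions.** A *constraint system* $\mathcal C$ consists of costs $c^\ell_{e,i}\ge0$ for $\ell\in[d]$, $e\in E$ and $i\in[k]$. The problem **M$k$K** is
$$\max f(\mathbf x)\quad\text{s.t.}\quad c^\ell(\mathbf x):=\sum_{e\in P(\mathbf x)}c^\ell_{e,\mathbf x_e}\le1\quad(\ell\in[d]),$$
with $f$ given by a value oracle. Its optimum is denoted by $\mathrm{OPT}$. The case $d=0$ is the unconstrained problem. Put $\bar c_e=\sum_\ell\max_i c^\ell_{e,i}$. We call $\mathcal C$ *$(K,\gamma)$-bounded* if $\sum_e\bar c_e\le K$ and $\bar c_e\le\gamma$ for all $e$.

Throughout, $\mathcal F$ is either the class of all nonnegative $k$-submodular functions or the class of monotone ones. The *refinement* $\mathcal C^N$ replaces each element by $N$ copies and divides its costs by $N$. Let $\alpha(\mathcal C)$ be the supremum of all $\alpha$ with the following property: for infinitely many $N$, a randomized algorithm with $2^{o(N)}$ queries is an $\alpha$-approximation in expectation for every function of $\mathcal F$ under $\mathcal C^N$. This algorithm may be tailored to $\mathcal C$, may query infeasible labelings, and may compute without limit.

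Our main result (Theorem 1) is the following.

> For fixed $k,d,K,\varepsilon$, there are $\gamma>0$ and a deterministic polynomial-time algorithm that achieves the ratio $\alpha(\mathcal C)-\varepsilon$ on every $(K,\gamma)$-bounded system $\mathcal C$.

It has the following consequences (Corollaries 1 and 2).

- Every randomized guarantee for the unconstrained problem can be derandomized up to $\varepsilon$. This answers a question of Oshima [16] for every fixed $k$.
- The resulting non-monotone ratio is $\frac12-\varepsilon$ for $k=2$ and $\frac{k}{2k-1}-\varepsilon$ for $k\ge5$. For $k=3,4$ the algorithm is also optimal up to $\varepsilon$, although the optimal ratio is not known.
- The same optimality holds under a total size constraint, and under individual size constraints, with bounds linear in $n$. It holds separately for each choice of the relative bounds.

There are two limitations. We do not treat budgets that are a vanishing fraction of the total cost, or elements of large cost. Also, the degree of the polynomial is a tower-type function of the fixed parameters.

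The algorithm repeatedly splits the ground set according to gradients of the multilinear extension. It then searches over the fractional solutions that are constant on the resulting classes. If this search performs badly on an instance, we turn that instance into a hard distribution for all randomized algorithms.

**Related work.** Under one knapsack constraint, the deterministic ratios of [22] are $\frac12(1-e^{-2})$ for monotone and $\frac13(1-e^{-3})$ for non-monotone functions. Wang [20] improved them to $\frac12$ and $\frac13$. Randomized algorithms reach $\frac12$ in the non-monotone case [9], and $\frac12-\varepsilon$ for a fixed number of knapsacks [10].

Without constraints, Ward and Živný [21] gave a deterministic non-monotone ratio of $\frac13$. The randomized ratios are $\frac12$ [12], $\frac{\sqrt{17}-3}{2}$ for $k=3,4$ [17, 2], and $\frac{k}{2k-1}$ for $k\ge5$ [2], up to $\varepsilon$. Chen [8] proved that $\frac k{2k-1}$ cannot be exceeded, and $\frac12$ is tight for $k=2$ (see [9]). Oshima [16] derandomized the monotone algorithm of [12] and left the non-monotone case open. For $k=1$, several particular algorithms have been derandomized [4, 5, 11].

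We use several earlier ideas.

- Turning the failure of an algorithm into a hardness proof is in the spirit of Raghavendra [18].
- The choice of the partition follows the strong regularity lemma [3].
- Lemmas 7 and 9 adapt the smoothing and hiding arguments of Vondrák [19].
- Bounded independence does not suffice for submodular functions [7]. Adamczyk, Ueltzen and Vondrák [1] used a semidefinite, hyperplane-rounding approach to obtain universal families for them, and Gaussian comparisons underlie the generators of [6]. Our sample space is of this kind, and we analyze it by a hybrid argument as in [14].
- Lemma 3 is a standard repair step (compare [13]), and the procedure in Lemma 4 resembles the splitting step of [5].

## 2. Preliminaries

For $e\notin P(\mathbf x)$, let $\Delta_{e,i}f(\mathbf x)$ be the change in $f$ when $e$ receives label $i$. A real-valued function is *orthant submodular* if these marginals are nonincreasing in $\mathbf x$. It is *pairwise monotone* if $\Delta_{e,i}f(\mathbf x)+\Delta_{e,i'}f(\mathbf x)\ge0$ whenever $i\ne i'$.

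**Lemma 1** ([21]). *A function is $k$-submodular if and only if it is orthant submodular and pairwise monotone.*

Let $\Sigma=\{z\in\mathbb R^k_+:\sum_iz_i\le1\}$. For $z\in\Sigma^E$, the *multilinear extension* $F(z)$ is the expected value of $f$ when each $e$ independently receives label $i$ with probability $z_{e,i}$. The costs extend linearly to $z$.

**Lemma 2** ([23]; see also [2, Lemma 1]). *The derivative $\partial_{e,i}F(z)$ is the expectation of $\Delta_{e,i}f$ at the random labeling of the other elements. If $f$ is $k$-submodular, all second partial derivatives of $F$ are nonpositive, and $\partial_{e,i}F+\partial_{e,i'}F\ge0$ for $i\ne i'$.*

The next lemma repairs small violations of the budgets.

**Lemma 3.** *Let $f\in\mathcal F$, let all costs be at most $\gamma$, and let $\beta>0$ satisfy $\beta+\gamma\le1$. If $c^\ell(\mathbf x)\le1+\beta$ for all $\ell$, we can find in polynomial time a feasible $\mathbf x'\preceq\mathbf x$ with $f(\mathbf x')\ge(1-2d(\beta+\gamma))f(\mathbf x)$.*

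*Proof.* Insert the elements of $\mathbf x$ in a fixed order, and let $\mu_e$ be the marginal of $e$ at its insertion. By orthant submodularity, the restriction of $\mathbf x$ to any set $A$ has value at least $f(\varnothing)+\mu(A)$. Delete the elements with $\mu_e<0$.

Now consider the constraints in turn. If constraint $\ell$ is violated, form $\lfloor1/(\beta+\gamma)\rfloor$ disjoint groups of remaining elements, each of $\ell$-cost in $[\beta,\beta+\gamma]$. Delete the group of least $\mu$-weight. This repairs the constraint and removes at most a $2(\beta+\gamma)$ fraction of the $\mu$-weight. $\square$

We will also need the marginals to have a bounded sum. We obtain this by fixing some elements in advance. For a partial assignment $\mathbf s$, let $\mathbf x\triangleleft\mathbf s$ be $\mathbf x$ overwritten by $\mathbf s$.

**Lemma 4.** *Given $f\in\mathcal F$ and an integer $q$, we can compute in polynomial time numbers $M_e\ge0$ and partial assignments $\mathbf s_1,\dots,\mathbf s_q$ with disjoint domains such that the functions $f_j(\mathbf x)=f(\mathbf x\triangleleft\mathbf s_j)$ lie in $\mathcal F$ and satisfy:*

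*(I) $|\Delta_{e,i}f_j(\mathbf x)|\le M_e$ for all $j,e,i,\mathbf x$, and $\sum_eM_e\le2q\max f$;*

*(II) $\sum_{j\in I}f_j(\mathbf o)\ge(|I|-3)f(\mathbf o)$ for every labeling $\mathbf o$ and every $I\subseteq[q]$.*

*Proof.* (I) Suppose first that $k\ge2$. Start from $q$ empty labelings and scan the elements. For the current element $e$, choose $j,i$ maximizing $\Delta_{e,i}f(\mathbf s_j)$. Call this maximum $M_e$, and give $e$ label $i$ in $\mathbf s_j$. Orthant submodularity bounds every marginal of $e$ in every $f_j$ by $M_e$ from above. Pairwise monotonicity then bounds it by $-M_e$ from below. The $M_e$ telescope to a sum of at most $q\max f$.

For $k=1$, let $\mathbf s_j$ fix a set $S_j$ to label $1$ and a disjoint set $D_j$ to label $0$. Let $M_e$ be the largest of the $2q$ numbers
$$f(S_j+e)-f(S_j),\qquad f(E\setminus D_j-e)-f(E\setminus D_j),$$
and add $e$ to the corresponding $S_j$ or $D_j$. The two numbers for the same $j$ have a nonnegative sum, so $M_e\ge0$. The bounds follow from submodularity and telescoping as before.

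(II) We may take $I=[m]$ with $m\ge3$. Let $C_j$ be the set on which $\mathbf o$ and $\mathbf s_j$ have different nonzero labels. Let $\mathbf v_j$ be $\mathbf o\triangleleft\mathbf s_j$ with $C_j$ erased, and let $\mathbf w_j$ be $\mathbf o$ with $C_1,\dots,C_j$ erased. For $k\ge2$, the join and meet of $\mathbf o\triangleleft\mathbf s_j$ and $\mathbf w_{j-1}$ are $\mathbf v_j$ and $\mathbf w_j$. Hence
$$f_j(\mathbf o)\ge f(\mathbf v_j)+f(\mathbf w_j)-f(\mathbf w_{j-1}).$$
For $k=1$ this holds trivially, since every $C_j$ is empty. Summing gives $\sum_jf_j(\mathbf o)\ge\sum_jf(\mathbf v_j)-f(\mathbf o)$.

The $\mathbf v_j$ have no conflicting labels, so $f$ acts on their supports as a submodular set function. Each element of $P(\mathbf o)$ lies in at least $m-1$ supports, and each other element in at most one. Uncrossing the supports into a chain does not increase the total value and produces at least $m-2$ copies of $P(\mathbf o)$. Thus $\sum_jf(\mathbf v_j)\ge(m-2)f(\mathbf o)$. $\square$

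## 3. Deterministic estimates of the multilinear extension

Give each element $T$ *slots*. A *table* is a map $a:E\times[T]\to\{0,\dots,k\}$, and a slot is *free* if its entry is $0$. The table *represents* $z\in\Sigma^E$ if exactly $Tz_{e,i}$ slots of $e$ have label $i$. A map $\tau:E\to[T]$ selects the labeling $(a\circ\tau)_e=a(e,\tau_e)$.

**Lemma 5.** *For fixed $T$ and $\xi>0$, we can construct in polynomial time a multiset $\mathcal S(T,\xi)$ of maps $E\to[T]$ with the following property. Let $\varphi$ be orthant submodular with $|\Delta_{e,i}\varphi|\le m_e$, and let $\Phi$ be its multilinear extension. If $a$ represents $z$, then*
$$\Big|\mathbb E_{\tau\in\mathcal S(T,\xi)}\,\varphi(a\circ\tau)-\Phi(z)\Big|\le\xi\sum_em_e .$$

*Proof.* Put $\kappa=\xi/(10T)$, $\vartheta=\xi\kappa/16$ and $\nu=\xi\kappa^2/8$. Choose a perfect square $D=O(\vartheta^{-2}\log(2n))$ with $2n\exp(-\vartheta^2D/2)<1$. By Hoeffding's inequality, a greedy search through $\{\pm D^{-1/2}\}^D$ finds unit vectors $v_e$ with $|\langle v_e,v_{e'}\rangle|\le\vartheta$ for $e\ne e'$. The search takes polynomial time.

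*A Gaussian experiment.* Let $\theta$ be a standard Gaussian vector in $\mathbb R^D$, and put $X_e=\langle v_e,\theta\rangle$. Cut $\mathbb R$ into $T$ intervals of equal Gaussian measure. Let $L_e$ be the entry of $a$ in the slot of $e$ indexed by the interval containing $X_e$.

For $\sigma\ge0$, define the labeling $R^\sigma(X)$ as follows. Element $e$ gets label $L_e$ if $X_e$ is farther than $\sigma$ from every cut point, and label $0$ otherwise. Draw $\sigma$ uniformly from $[0,\kappa]$ and put $R=R^\sigma(X)$. Then $\Pr[R_e\ne L_e]\le T\kappa$.

Let $Y$ be an independent labeling with the product distribution $z$. We pass from $Y$ to $R$ by replacing one coordinate at a time. The step at $e$ changes the expectation of $\varphi$ by
$$\mathbb E\,h_{R_e}(R_{<e})-\mathbb E\,h_{Y_e}(R_{<e}),\qquad h_i(\mathbf u)=\mathbb E_Y\,\Delta_{e,i}\varphi(\mathbf u\sqcup Y_{>e}),\quad h_0=0 .$$
Each $h_i$ is nonincreasing and takes values in $[-m_e,m_e]$. Replacing $R_e$ by $L_e$ in this expression costs at most $T\kappa m_e$.

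Put $X'_{e'}=X_{e'}-\langle v_e,v_{e'}\rangle X_e$ for $e'<e$. The vector $X'$ is independent of $X_e$, and each of its coordinates is within $b=\vartheta|X_e|$ of the corresponding coordinate of $X$. On the elements before $e$ we therefore have
$$R^{\sigma+b}(X')\preceq R^\sigma(X)\preceq R^{\sigma-b}(X'),$$
where the second relation is used only for $\sigma\ge b$.

Define $\psi_i(\sigma)=\mathbb E\,h_i(R^\sigma(X'))$ for $\sigma\ge0$, and $\psi_i(\sigma)=-m_e$ for $\sigma<0$. This function is nondecreasing. Given $X_e$ and $\sigma$, the expectation of $h_i(R_{<e})$ lies between $\psi_i(\sigma-b)$ and $\psi_i(\sigma+b)$. Averaging over $\sigma$ gives
$$\big|\mathbb E[h_i(R_{<e})\mid X_e]-\bar\psi_i\big|\le\frac{2m_e\vartheta|X_e|}{\kappa},\qquad\bar\psi_i=\frac1\kappa\int_0^\kappa\psi_i(\sigma)\,d\sigma .$$
The label $L_e$ is determined by $X_e$ and has the same distribution as $Y_e$. Also $\mathbb E|X_e|\le1$. So the step at $e$ changes the expectation by at most $(T\kappa+4\vartheta/\kappa)m_e$.

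*Discretization.* Round each coordinate of $\theta$ by an odd, rational-valued step function. Choose it constant on each of $Q$ equiprobable intervals, with mean square error at most $\nu$. The number $Q$ is a constant. The rounding errors are independent and centered, so the resulting values $\tilde X_e$ satisfy $\mathbb E(\tilde X_e-X_e)^2\le\nu$.

Move each cut point by at most $\kappa$ to a rational number, and let $\tau_e$ index the interval containing $\tilde X_e$. The $Q^D$ equally likely outcomes form $\mathcal S(T,\xi)$, which has polynomial size. We have $\Pr[(a\circ\tau)_e\ne R_e]\le2T\kappa+\nu/\kappa^2$, and changing the label of $e$ changes $\varphi$ by at most $2m_e$. The total error is thus at most
$$\Big(5T\kappa+\frac{4\vartheta}{\kappa}+\frac{2\nu}{\kappa^2}\Big)\sum_em_e=\xi\sum_em_e.\qquad\square$$

Lemma 5 estimates values, but we need the whole gradient. We obtain it after smoothing. Let $g\in\mathcal F$ satisfy $|\Delta_{e,i}g|\le\omega_e$, where $W=\sum_e\omega_e\le K+2$. Let $F$ be the multilinear extension of $g$. For $\delta$ the reciprocal of an integer, put $\kappa=\delta/(2k)$ and
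$$\tilde F(z)=\frac1\kappa\int_0^\kappa F\big((1-\delta)z+\sigma\mathbf 1\big)\,d\sigma .$$
The function $\tilde F$ inherits the sign conditions of Lemma 2. Moreover,
$$|F(z)-F(z')|\le\sum_e\omega_e\|z_e-z'_e\|_1,\qquad|\tilde F-F|\le2\delta W.\tag{1}$$

All second partial derivatives of $\tilde F$ are nonpositive. Integrating in $\sigma$ shows that the row $(e,i)$ of its Hessian sums to at least $-2\omega_e/\kappa$. Hence
$$\sum_{e,i,e',i'}\big|\partial_{e,i}\partial_{e',i'}\tilde F\big|\le C_0:=\frac{4k^2(K+2)}{\delta}.\tag{2}$$

**Lemma 6.** *Fix $k,K,\delta$ and an integer $1/h$. Given $z\in\Sigma^E$ with entries in $h\mathbb Z$, we can compute deterministically in polynomial time a vector $y(z)$ with $|y_{e,i}(z)|\le\omega_e$ and $\|y(z)-\nabla\tilde F(z)\|_1\le h$.*

*Proof.* Let $T$ be a large multiple of $2k/(\delta h)$, and put $m=\kappa T$. Define $\Psi(a)=\mathbb E_{\tau\in\mathcal S(T,\xi)}\,g(a\circ\tau)$, which we can compute exactly. By orthant submodularity, the gain in $\Psi$ from filling a given free slot with a given label does not increase when other slots are filled.

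Put $z^r=(1-\delta)z+(r/T)\mathbf 1$ and $G^r=\nabla F(z^r)$ for $0\le r\le m+1$. These points lie in $\Sigma^E$, and $G^r$ is coordinatewise nonincreasing in $r$.

Start with a table representing $z^0$, and perform rounds $r=1,\dots,m$. In round $r$, go through all pairs $(e,i)$. Put label $i$ in the free slot of $e$ where it gains most, and call this gain $y^r_{e,i}/T$. After round $r$ the table represents $z^r$.

Apply Lemma 5 before and after the round. Since $F$ is concave along nonnegative directions,
$$\langle y^r,\mathbf 1\rangle\le T\big(F(z^r)-F(z^{r-1})\big)+2\xi WT\le\langle G^{r-1},\mathbf 1\rangle+2\xi WT.$$

Next take any $A\subseteq E\times[k]$, and imagine filling one more slot for each pair in $A$ after round $r$. There is room, because each element still has at least $k$ free slots. By the choice of the best slot, each pair gains at most $y^r_{e,i}/T$. Hence
$$\langle G^{r+1},\mathbf 1_A\rangle\le T\big(F(z^r+\mathbf 1_A/T)-F(z^r)\big)\le\langle y^r,\mathbf 1_A\rangle+2\xi WT.$$
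Let $A$ be the set where $G^{r+1}$ exceeds $y^r$. The two displays give
$$\|y^r-G^{r+1}\|_1\le\langle G^{r-1}-G^{r+1},\mathbf 1\rangle+6\xi WT .$$

The average over $r$ of the first term on the right telescopes to at most $4kW/m$. Also, the mean of $\nabla F(z^0+\sigma\mathbf 1)$ over $\sigma\in[0,\kappa]$ lies coordinatewise between the averages of $G^{r+1}$ and $G^{r-1}$. Consequently $\frac{1-\delta}{m}\sum_ry^r$ is within $8kW/m+6\xi WT$ of $\nabla\tilde F(z)$ in $\ell_1$-norm.

Choose $T$, and then $\xi$, to make this error at most $h$. Clipping each coordinate to $[-\omega_e,\omega_e]$ does not increase it. $\square$

## 4. A deterministic algorithm for M$k$K

The algorithm groups elements whose costs and gradients are similar relative to their weights. Each refinement creates new fractional points to examine, so the groups need not stabilize. We will only need one round in which the refinement reveals almost nothing new about an optimal solution.

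Assume that $K\geq 1$ and $1/\varepsilon$ are integers and that $\varepsilon\le1/(20(d+1))$. Set
$$q=\frac{K+3}{\varepsilon},\qquad\delta=\frac{\varepsilon}{2q(2K+1)(K+2)},\qquad\gamma=\frac{\delta\varepsilon^2}{(d+1)K},\qquad t^*=\frac{k+1}{\delta^2}.$$
Lemma 7 below supplies a number $\eta(J)>0$ for every integer $J$. Let $h(J)$ be the reciprocal of an integer with
$$\big(C_0+1+k(K+2)\big)h(J)\le\eta(J).$$
For a partition $\mathcal P$ of $E$, we call $z\in\Sigma^E$ *$\mathcal P$-constant* if $z_e$ depends only on the class of $e$.

**Algorithm 1** (refinement algorithm for M$k$K)

**Input:** $f\in\mathcal F$ and a $(K,\gamma)$-bounded system $\mathcal C$.
**Output:** a feasible labeling.

1. Compute $\mathbf s_1,\dots,\mathbf s_q$ and $M_e$ by Lemma 4. Let $I$ be the set of $j$ for which the domain of $\mathbf s_j$ has $\bar c$-weight at most $\varepsilon$. If $\sum_eM_e=0$, return the best $\varnothing\triangleleft\mathbf s_j$ with $j\in I$.
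2. Scale $f$ so that $\sum_eM_e=1$, and put $\omega_e=M_e+\bar c_e+1/n$.
3. Let $\mathcal P_0$ group the elements by the values $\lfloor c^\ell_{e,i}/(\delta\omega_e)\rfloor$ for all $\ell,i$.
4. For each $j\in I$, put $g=f_j$ and do the following.
   - (a) For $t=0,\dots,t^*-1$, let $h=h(|\mathcal P_t|)$. Compute $y(z)$ by Lemma 6 for every $\mathcal P_t$-constant $z$ with entries in $h\mathbb Z$. Obtain $\mathcal P_{t+1}$ by splitting the classes of $\mathcal P_t$ according to all the values $\lfloor y_{e,i}(z)/(h\omega_e)\rfloor$.
   - (b) Put $T=k/\delta$ and $\xi=\delta/((1+3/\varepsilon)(K+2))$. For every $\mathcal P_{t^*}$-constant $z$ with entries in $\mathbb Z/T$, take a table $a$ representing it. For every $\tau\in\mathcal S(T,\xi)$, form $(a\circ\tau)\triangleleft\mathbf s_j$. If all its costs are at most $1+4\varepsilon$, repair it by Lemma 3 with $\beta=4\varepsilon$.
5. Return the best repaired labeling.

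Here $2\le W=\sum_e\omega_e\le K+2$, and $\omega_e$ bounds all costs and marginals of $e$. By induction on $t$, the number of classes is bounded independently of $n$. So is the number of points $z$ examined. Algorithm 1 therefore runs in polynomial time.

For the analysis, we split each class into $k+1$ hidden *types* $p\in\{0,\dots,k\}$. Let $\mathcal P$ have $J$ classes. For each class $A$, let $\rho_A$ be a distribution on types with all entries at least $\delta/(k+1)$. Let $\mathcal U$ be the set of vectors $u=(u_{A,p})$ with $u_{A,p}\in\Sigma$, and define the average
$$\bar u_{A,p}=\sum_{p'}\rho_{A,p'}\,u_{A,p'} .$$
We call a $C^2$ function on $\mathcal U$ *admissible* if:

- it is nonnegative and all its second partial derivatives are nonpositive;
- its derivatives satisfy $\partial_{A,p,i}+\partial_{A,p,i'}\ge0$ for $i\ne i'$;
- when $\mathcal F$ is the monotone class, all its first partial derivatives are nonnegative.

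The next lemma says that if the gradient almost fails to distinguish the types, then a nearby function hides them completely.

**Lemma 7.** *There is $\eta(J)>0$, depending only on $J,k,\delta,C_0$, with the following property. Let $G$ be admissible with second partial derivatives at least $-C_0$. Suppose that whenever $u=\bar u$,*
$$\Big|\partial_{A,p,i}G(u)-\rho_{A,p}\sum_{p'}\partial_{A,p',i}G(u)\Big|\le\eta(J)\qquad\text{for all }A,p,i.\tag{3}$$
*Then there is an admissible $\hat G$ with $|\hat G-G|\le\delta$ such that $\hat G(u)=\hat G(\bar u)$ whenever $\|u-\bar u\|_2\le\eta(J)$.*

*Proof.* In this proof, $O(\cdot)$ hides constants depending only on $J,k,\delta,C_0$. Let $\Lambda$ be large and put $\eta=\eta(J)=e^{-2\Lambda}$. The function $\bar G(u)=G(\bar u)$ is admissible by the chain rule.

Put $D=G-\bar G$ and $s=\|u-\bar u\|_2$. Condition (3) says that $\|\nabla D(\bar u)\|=O(\eta)$, and we have $D(\bar u)=0$. The bound on second derivatives then gives
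$$\|\nabla D(u)\|=O(\eta+s),\qquad|D(u)|=O(s(\eta+s)).$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Put $\chi(u)=\chi_0(\Lambda^{-1}\ln s)$, with $\chi=1$ at $s=0$. Its derivatives vanish unless $\eta\le s\le e^{-\Lambda}$. In that range,
$$\|\nabla\chi\|=O\big(1/(\Lambda s)\big),\qquad\|\nabla^2\chi\|=O\big(1/(\Lambda s^2)\big).$$

Let $H=(1-\chi)G+\chi\bar G\ge0$. By the product rule and these estimates,
$$\nabla H=(1-\chi)\nabla G+\chi\nabla\bar G+O(1/\Lambda),\qquad\nabla^2H=(1-\chi)\nabla^2G+\chi\nabla^2\bar G+O(1/\Lambda).$$
So $H$ violates the derivative conditions by at most $O(1/\Lambda)$. Also $|H-G|=O(e^{-2\Lambda})$.

To remove the violations, put
$$m(u)=\frac1J\sum_{A,p,i}\rho_{A,p}u_{A,p,i}\in[0,1],\qquad Q(u)=\frac\delta4\big(3m(u)-m(u)^2\big).$$
Then $Q(u)=Q(\bar u)\in[0,\delta/2]$. All first partial derivatives of $Q$ are positive and all second ones are negative. They are bounded away from zero independently of $\Lambda$. For large $\Lambda$, the function $\hat G=H+Q$ has all the required properties. $\square$

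Now fix $j\in I$, let $g=f_j$, and let $\mathbf o$ be a feasible labeling. We show that one of the partitions computed for $g$ yields a function satisfying (3).

**Lemma 8.** *There are an index $t<t^*$, distributions $\rho_A$ for $A\in\mathcal P_t$ with entries at least $\delta/(k+1)$, and type distributions $\pi_e$ for $e\in E$, such that*
$$\sum_{e\in B}\omega_e\pi_e=\omega(B)\rho_A\quad(B\in\mathcal P_{t+1},\ B\subseteq A),\qquad\sum_e\omega_e(1-\pi_{e,\mathbf o_e})\le2\delta W.\tag{4}$$
*Define $z(u)_e=\sum_p\pi_{e,p}u_{A,p}$ for $e\in A$. Then $G(u)=\tilde F(z(u))$ satisfies the hypotheses of Lemma 7 with $J=|\mathcal P_t|$.*

*Proof.* Let $\pi^t_e$ be the $\omega$-weighted distribution of the labels of $\mathbf o$ on the $\mathcal P_t$-class of $e$. The quantity $\sum_e\omega_e\|\pi^t_e\|_2^2$ lies in $[0,W]$. From $t$ to $t+1$ it increases by $\sum_e\omega_e\|\pi^{t+1}_e-\pi^t_e\|_2^2$. For some $t<t^*$ this increase is at most $W/t^*$. The Cauchy–Schwarz inequality then gives
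$$\sum_e\omega_e\|\pi_e^{t+1}-\pi_e^t\|_1\le\delta W.$$

Let $\rho_A$ be the mixture of $\pi^t_A$ and the uniform distribution, with weights $1-\delta$ and $\delta$. For each class $B\subseteq A$ of $\mathcal P_{t+1}$, take a maximal coupling of $\pi^{t+1}_B$ and $\rho_A$. For $e\in B$, let $\pi_e$ be the law of the second coordinate given that the first equals $\mathbf o_e$. The first statement in (4) follows at once. The sum in the second is a weighted sum of total variation distances, and is at most $\delta W/2+\delta W$.

The map $u\mapsto z(u)$ is linear with coefficients in $[0,1]$. Thus $G$ is admissible by Lemma 2, and (2) bounds its second derivatives.

Suppose that $u=\bar u$, so that $z=z(u)$ is $\mathcal P_t$-constant. Round $z$ down to a point $z'$ with entries in $h\mathbb Z$, where $h=h(J)$. Put
$$\hat y_{e,i}=h\omega_e\lfloor y_{e,i}(z')/(h\omega_e)\rfloor .$$
By (2) and Lemma 6,
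$$\|\hat y-\nabla\tilde F(z)\|_1\le(C_0+1+kW)h\le\eta(J).$$
The expression inside the absolute value in (3) equals
$$\sum_{e\in A}(\pi_{e,p}-\rho_{A,p})\,\partial_{e,i}\tilde F(z).$$
With $\hat y$ in place of $\nabla\tilde F(z)$, this sum vanishes by (4), because $\hat y_{e,i}/\omega_e$ is constant on each class of $\mathcal P_{t+1}$. This proves (3). $\square$

We can now compare the points examined by Algorithm 1 with an arbitrary randomized algorithm.

**Lemma 9.** *There is a $\mathcal P_{t^*}$-constant point $z$ with $c^\ell(z)\le1+\delta W$ for all $\ell$ and*
$$F(z)\ge(1-10d\delta W)\,\alpha(\mathcal C)\,g(\mathbf o)-11\delta W .$$

*Proof.* Take $t,\rho,\pi,G$ from Lemma 8 and $\hat G$ from Lemma 7. Let $Z$ be the maximum of $F$ over the $\mathcal P_t$-constant points whose costs are all at most $1+\delta W$. These points are also $\mathcal P_{t^*}$-constant, so it suffices to bound $Z$ from below. We keep all these objects fixed and let $N\to\infty$.

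*The random instance.* On the ground set of $\mathcal C^N$, give each copy of $e\in A$ the weight $\omega_e$ and an independent type drawn from $\rho_A$. For a labeling $\mathbf x$ of the copies, define
$$u(\mathbf x)_{A,p,i}=\frac{1-\delta}{N\omega(A)\rho_{A,p}}\cdot\big(\text{weight of the copies in }A\text{ with type }p\text{ and label }i\big).$$
Its average is
$$\bar u(\mathbf x)_{A,p,i}=\frac{1-\delta}{N\omega(A)}\cdot\big(\text{weight of the copies in }A\text{ with label }i\big).$$
This average does not depend on the types, and it equals $\mathbb E\,u(\mathbf x)$. Put
$$f^{*}(\mathbf x)=\hat G(u(\mathbf x)),\qquad f^0(\mathbf x)=\hat G(\bar u(\mathbf x)).$$

With probability $1-o(1)$, we have $\sum_iu(\mathbf x)_{A,p,i}\le1-\delta/2$ for all $\mathbf x,A,p$. On this event $f^*$ is defined, and we claim that it lies in $\mathcal F$. Labeling one copy increases one coordinate of $u$ by a step $b=O(1/N)$ that does not depend on the label. Since $\nabla\hat G$ is nonincreasing, $f^*$ is orthant submodular. Let $\mathbf e_i$ and $\mathbf e_{i'}$ be the unit vectors for two different labels of this copy. The two marginals have sum at least
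$$\int_0^b(\partial_{A,p,i}+\partial_{A,p,i'})\,\hat G(u+r\mathbf e_i+r\mathbf e_{i'})\,dr\ge0 .$$
The points in this integral lie in $\mathcal U$ for large $N$. Nonnegativity, and monotonicity when required, are inherited from $\hat G$. Lemma 1 proves the claim. The same argument shows that $f^0\in\mathcal F$.

*No algorithm finds much more than $Z$.* For a fixed $\mathbf x$, Hoeffding's inequality gives
$$\Pr\big[\|u(\mathbf x)-\bar u(\mathbf x)\|_2>\eta(J)\big]\le e^{-\Omega(N)}.$$
Fix the random bits of an algorithm with $2^{o(N)}$ queries and run it on $f^0$. Its queries and its output are independent of the types. With probability $1-o(1)$, the functions $f^*$ and $f^0$ agree on all of them, by Lemma 7. In that case the run on $f^*$ is identical.

Let $\mathbf x$ be the feasible output, and put $z=z(\bar u(\mathbf x))$. This point is $\mathcal P_t$-constant. By Step 3, the ratio $c^\ell_{e,i}/\omega_e$ varies by at most $\delta$ within a class. Therefore $c^\ell(z)\le c^\ell(\mathbf x)+\delta W\le1+\delta W$. By (1),
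$$f^0(\mathbf x)\le\tilde F(z)+\delta\le Z+3\delta W .$$
Since $\hat G$ is bounded, the expected value obtained on $f^*$ is at most $Z+3\delta W+o(1)$.

*The optimum is almost $g(\mathbf o)$.* Let $\mathbf x^*$ label every copy with its type. View $\pi$ as a point of $\Sigma^E$ by dropping the coordinates of type $0$. By the law of large numbers, $c^\ell(\mathbf x^*)$ tends in probability to
$$\sum_A\sum_{e\in A}\sum_{p\ge1}\rho_{A,p}c^\ell_{e,p}\le c^\ell(\pi)+\delta W\le c^\ell(\mathbf o)+3\delta W .$$
The first inequality uses Step 3 and the first part of (4). The second uses the second part of (4).

Likewise, $z(u(\mathbf x^*))$ tends to $(1-\delta)\pi$. By (1) and (4),
$$\tilde F((1-\delta)\pi)\ge F(\pi)-3\delta W\ge g(\mathbf o)-7\delta W .$$
So with probability $1-o(1)$, the labeling $\mathbf x^*$ has all costs at most $1+4\delta W$ and value at least $g(\mathbf o)-8\delta W$. By Lemma 3, the optimum of $f^*$ under $\mathcal C^N$ is then at least $(1-10d\delta W)(g(\mathbf o)-8\delta W)$ for large $N$.

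Condition on these events of probability $1-o(1)$. The definition of $\alpha(\mathcal C)$ gives
$$\alpha(\mathcal C)(1-10d\delta W)\big(g(\mathbf o)-8\delta W\big)\le Z+3\delta W .$$
Since $\alpha(\mathcal C)\le1$, the lemma follows. $\square$

**Theorem 1.** *Fix integers $k\ge1$, $d\ge0$, $K\ge1$ and a number $\varepsilon>0$. There are $\gamma>0$ and a deterministic polynomial-time algorithm that, for every $(K,\gamma)$-bounded system $\mathcal C$ of $d$ knapsack constraints and every $f\in\mathcal F$, returns a feasible labeling of value at least $(\alpha(\mathcal C)-\varepsilon)\,\mathrm{OPT}$.*

*Proof.* We show that Algorithm 1 has ratio $\alpha(\mathcal C)-(20d+14)\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

Let $\mathbf o$ be optimal. The domains of the $\mathbf s_j$ are disjoint, so $|I|\ge q-K/\varepsilon=3/\varepsilon$. By Lemma 4(II), some $j\in I$ has $f_j(\mathbf o)\ge(1-\varepsilon)\mathrm{OPT}$. Put $g=f_j$. If $\sum_eM_e=0$, then $g$ is constant and Step 1 returns a good solution. Assume from now on that the sum is positive.

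Every labeling splits into at most $2K+1$ parts of $\bar c$-weight at most $1$, and each part is feasible. Orthant submodularity and nonnegativity give $\max f\le(2K+1)\mathrm{OPT}$. After the scaling in Step 2, Lemma 4(I) yields $1\le2q(2K+1)\mathrm{OPT}$. Hence
$$\delta W\le\varepsilon\,\mathrm{OPT},\qquad\delta W\le\varepsilon .$$

Take the point given by Lemma 9 and round its entries down to multiples of $\delta/k$. The resulting point $z$ is examined in Step 4(b). It satisfies $c^\ell(z)\le1+\varepsilon$ for all $\ell$, and by (1),
$$F(z)\ge(1-10d\varepsilon)(1-\varepsilon)\,\alpha(\mathcal C)\,\mathrm{OPT}-12\varepsilon\,\mathrm{OPT}.$$

To round $z$, consider
$$\varphi(\mathbf x)=g(\mathbf x)-\frac3\varepsilon\sum_\ell\big(c^\ell(\mathbf x)-1-2\varepsilon\big)^+ .$$
This function is orthant submodular, and its marginals are bounded in absolute value by $(1+3/\varepsilon)\omega_e$. Under independent rounding of $z$, each cost has mean at most $1+\varepsilon$ and variance at most $\gamma K$. Since $(r-\varepsilon)^+\le r^2/(4\varepsilon)$, the expected penalty is at most $3d\gamma K/(4\varepsilon^2)\le\delta$.

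By Lemma 5, some $\mathbf x=a\circ\tau$ in Step 4(b) has $\varphi(\mathbf x)\ge F(z)-2\delta$. In particular,
$$g(\mathbf x)\ge F(z)-2\delta\ge F(z)-\varepsilon\,\mathrm{OPT}.$$
Both $g(\mathbf x)$ and $F(z)$ are within $\sum_eM_e=1$ of $g(\varnothing)$. So the penalty of $\mathbf x$ is at most $3$, which gives $c^\ell(\mathbf x)\le1+3\varepsilon$ for all $\ell$.

The labeling $\mathbf x\triangleleft\mathbf s_j$ has value $g(\mathbf x)$ and costs at most $1+4\varepsilon$. Its repair retains at least a $1-10d\varepsilon$ fraction of this value. Combining the bounds gives the stated ratio. $\square$

**Corollary 1.** *Fix $k$, $K$ and $\varepsilon>0$. Consider one of the following families of constraints:*

- *no constraint;*
- *a total size constraint with bound at least $n/K$;*
- *individual size constraints, one for each label, with all bounds at least $n/K$.*

*If a randomized algorithm with $2^{o(n)}$ queries is an $\alpha$-approximation for $\mathcal F$ on this family, then a deterministic polynomial-time algorithm is an $(\alpha-\varepsilon)$-approximation on it. The same holds for every subfamily closed under refinement.*

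*Proof.* Closure under refinement gives $\alpha(\mathcal C)\ge\alpha$ for every member $\mathcal C$. Each member has $d\le k$ and $\bar c_e\le kK/n$, so it is $(kK,\gamma)$-bounded once $n\ge kK/\gamma$. Apply Theorem 1 to these instances and solve the smaller ones by enumeration. $\square$

**Corollary 2.** *Fix $k\ge2$ and $\varepsilon>0$. For nonnegative $k$-submodular functions that need not be monotone, there are deterministic polynomial-time algorithms with the following ratios.*

*(I) Without constraints: $\frac12-\varepsilon$ for $k=2$, $\frac{\sqrt{17}-3}2-\varepsilon$ for $k=3,4$, and $\frac k{2k-1}-\varepsilon$ for $k\ge5$.*

*(II) On $(K,\gamma)$-bounded systems of $d$ knapsack constraints with label-independent costs, for fixed $d,K$ and $\gamma$ as in Theorem 1: $\frac12-\varepsilon$.*

*Proof.* Randomized algorithms with polynomially many queries approach the ratios in (I) by [12, 17, 2], and the ratio in (II) by [9, 10]. These ratios are therefore lower bounds on $\alpha(\mathcal C)$, and Theorem 1 applies.

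Some of these papers assume $f(\varnothing)=0$. This does not affect the bounds. Resetting that one value to $0$ preserves $k$-submodularity by Lemma 1, and the output can be compared with $\varnothing$ afterwards. $\square$
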